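# Adaptive Hyper-Sphere Quantization: Spectrum-Optimal SGD with $O(\log d)$ Bits for Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyper-sphere quantization (HSQ) reports a gradient in $\mathbb R^d$ with $O(\log d)$ bits and inflates its variance bound by a factor $d$. Later work reduced the factor to $d/b$ for $b$-bit messages, which is optimal in the worst case. We show that $d$ can be replaced by the effective dimension $d_{\rm eff}=(\operatorname{tr}\mathbf\Sigma^{1/2})^2/\operatorname{tr}\mathbf\Sigma$, where $\mathbf\Sigma$ is the second-moment matrix of the gradients met in training. Our method, adaptive HSQ (A-HSQ), learns its codebook from the compressed messages alone. It needs no uncompressed round, device memory or knowledge of $\mathbf\Sigma$. Its blow-up is $O(1+d_{\rm eff}/b)$ plus a learning cost, which vanishes over time for bounded gradients, and it never exceeds $O(d/b)$. This improves the convex and non-convex convergence theorems of HSQ. We prove that the leading term of the convex rate is optimal for every positive definite $\mathbf\Sigma$, and that the learning cost in the variance is optimal up to logarithmic factors.

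## 1 Introduction

Stochastic gradient descent (SGD) minimizes a loss $f:\mathbb R^d\to\mathbb R$ through updates
$$x_{t+1}=x_t-\eta_t\bar g_t. \tag{1}$$
In *federated learning*, $\bar g_t$ is the average of the gradients reported by $n$ devices. Reports must be short because the uplink is slow. They must also be self-contained, because a device may never be selected again.

Dai et al. (2019) proposed HSQ for this setting. A device sends one scalar and the index of one codeword on the unit sphere. If the gradients have second moment at most $B$, unbiased HSQ with $O(\log d)$ bits converges at rate $\sqrt{dB/T}$ for both convex and non-convex losses. Its greedy version converges with batch size $\sqrt T$.

The worst case has since been settled: the rate with $b$ bits is $\sqrt{dB/(bT)}$ (Gandikota et al., 2021; Mayekar & Tyagi, 2020). For convex losses, even adaptively chosen quantizers cannot improve it (Acharya et al., 2021). The hard instances, however, have isotropic gradients. A codebook fitted to anisotropic gradients should do much better, but, as Dai et al. point out, no gradients are available for fitting before training. *Can the codebook be learned during training from the $O(\log d)$-bit messages themselves? If so, what are the best possible variance and the cost of learning?*

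We answer both questions with *adaptive HSQ*. The coordinator stretches the hyper-sphere into an ellipsoid, whose shape it estimates from past reports. Table 1 shows the resulting blow-up. The quantity $d_{\rm eff}$ is at most the rank of $\mathbf\Sigma$. It is bounded independently of $d$ if the eigenvalues decay like $i^{-a}$ with $a>2$.

**Table 1.** Blow-up of the second moment, for $C\log d\le b\le d$. The last entry omits the learning cost given in Theorem 1.

| Method | HSQ | Best data-independent quantizer | A-HSQ |
|---|---|---|---|
| Bits | $O(\log d)$ | $b$ | $b$ |
| Blow-up | $d$ | $\Theta(d/b)$ | $O(1+d_{\rm eff}/b)$ |

**Contributions.** First, we prove a spectrum-dependent variance bound for arbitrary gradient sequences, including those that react to earlier quantization errors (Theorem 1). Second, we derive convex and non-convex rates under the assumptions of Dai et al., with greedy codeword selection and batch size one (Theorems 2 and 3). Third, we prove lower bounds for the leading term and the learning cost (Theorems 4 and 5).

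**Notations.** Matrices are bold, and $\preceq$ is the semidefinite order. Functions act on symmetric matrices through their eigenvalues. For $\mathbf M\succeq0$, $\tau_r(\mathbf M)$ is the sum of all but its $r$ largest eigenvalues. Logarithms are natural unless marked, and $C$ denotes absolute constants.

## 2 Related Work

**Worst-Case Gradient Compression.** vqSGD (Gandikota et al., 2021) attains blow-up $O(d/b)$, and RATQ (Mayekar & Tyagi, 2020) nearly attains it with a fast encoder. DRIVE (Vargaftik et al., 2021) makes sign quantization unbiased by a random rotation and a rescaling. We apply their device to a general codebook, and it is what removes the large batch of greedy HSQ. All these quantizers are fixed in advance, so they can have blow-up $\Omega(d/b)$ even on rank-one sequences (Section 5).

**Data-Dependent Compression.** Safaryan et al. (2021) and Wang et al. (2022) precondition a compressor with a known smoothness matrix. Li et al. (2026) optimize a random projection for a given second-moment matrix. GradiVeQ (Yu et al., 2018) learns principal directions during an uncompressed phase, and Faghri et al. (2020) adapt scalar quantization levels. The closest guarantee we know is that of Borsos et al. (2018), who learn sampling probabilities that compete with the best ones in hindsight. Their basis is fixed, whereas here the eigenvectors must also be learned.

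**Techniques.** Estimating a covariance from two independent sketches of each sample appears in Krishnamurthy et al. (2014). The trace and log-determinant potentials come from Duchi et al. (2011) and Hazan et al. (2007). Our concentration argument is a method of mixtures (see Abbasi-Yadkori et al., 2011). Our lower bounds use the Fisher information method of Barnes et al. (2020), which Kim (2026) applied to optimization with isotropic noise. The new difficulty is feedback: the estimated shape determines the noise in all later estimates of that shape.

## 3 Adaptive Hyper-Sphere Quantization

### 3.1 A-HSQ Algorithm

**Definition 1** ($\alpha$-compressor; Dai et al., 2019). A measurable map $Q$ into the unit sphere is an $\alpha$-compressor if $\langle h,Q(h)\rangle^2\ge(1-\alpha)\|h\|^2$ for all $h$. We assume $\alpha<1$ and write $\omega=1/(1-\alpha)$.

The main example is greedy selection from a codebook, $Q(h)=\arg\max_{c}|\langle h,c\rangle|$. Fix $d\ge2$, any $\alpha$-compressor, and any threshold $G>0$. A gradient is *light* if $\|g\|\le G$.

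**Algorithm 1** (A-HSQ: one report). The input is a gradient $g$ and the current shape $\mathbf A\succeq\mathbf I$.

1. From a shared seed, draw fresh independent uniform orthogonal matrices $\mathbf U_1,\mathbf U_2$. Put $h=\mathbf A^{-1/2}g$.
2. For $k=1,2$, set $c_k=Q(\mathbf U_kh)$ and $u_k=\|h\|^2/\langle\mathbf U_kh,c_k\rangle$. Set $u_k=0$ if $h=0$.
3. Send the pseudo-norms $u_1,u_2$, the indices of $c_1,c_2$, and one bit saying whether $g$ is light.
4. The coordinator computes
$$y_k=u_k\mathbf A^{1/2}\mathbf U_k^\top c_k,\qquad \tilde g=\tfrac12(y_1+y_2),\qquad w=\max(u_1^2,u_2^2).$$

The direction $\bar g_t$ in (1) is the average of the $n$ vectors $\tilde g$. The shape is learned in *phases*, each with a parameter $\mu$. With $K=10^6$, define
$$\beta=\omega d\mu,\qquad \nu=nG^2+K\omega\,(G^2+G\sqrt\mu),\qquad \lambda=\mu+\nu,$$
$$\varphi(s)=\frac{s}{\lambda+\sqrt{\mu s}}\quad(s>0).$$
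Let $\varphi_+(s)=\varphi(s)$ for $s>2\lambda$, and $\varphi_+(s)=0$ otherwise. We call $\beta$ the *budget* of the phase.

**Algorithm 2** (A-HSQ: codebook learning). Start with $\mu=nG^2/d$, $\hat{\mathbf M}=0$, $W=0$ and $\mathbf A=\mathbf I$. After each iteration:

1. For each light report, add $\frac12(y_1y_2^\top+y_2y_1^\top)$ to $\hat{\mathbf M}$ and add $w$ to $W$.
2. Set $\mathbf A=\mathbf I+\varphi_+(\hat{\mathbf M}+\lambda\mathbf I)$.
3. If $W>\beta$ or $\operatorname{tr}\mathbf A>5d$, close the phase: double $\mu$ and reset $\hat{\mathbf M},W,\mathbf A$.

For large $s$, $\varphi$ grows like $\sqrt s$, which is the variance-minimizing shape. For small $s$ it is capped by $s/\lambda$, which keeps estimation noise from amplifying itself.

### 3.2 Typical Configurations

As in Dai et al., we count a pseudo-norm as 32 bits and analyze it as exact. Supplement E treats rounding.

**Extreme Compression.** An orthonormal codebook has $\omega=d$. A report costs $2\lceil\log_2d\rceil+65$ bits.

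**General Budget.** Split the coordinates into $\lceil d/k\rceil$ blocks of size at most $k\le d$. In each block take a maximal $1$-separated set of unit vectors, which has at most $3^k$ elements, and use the union as the codebook. Some block holds a fraction $k/(2d)$ of $\|h\|^2$, and some codeword has cosine at least $1/2$ with that block of $h$. Hence $\omega\le8d/k$ with $O(k+\log d)$ bits. This gives $\omega=O(d/b)$ whenever $C\log d\le b\le d$.

**Segmented Compression.** Greedy HSQ on segments of length $d'$ with orthonormal codebooks is, after normalization, a compressor with $\omega=d'$. The other configurations of Dai et al. are therefore covered too.

### 3.3 Codebook and Practical Considerations

As in the analysis of HSQ, only the uplink is charged. Devices must download $\mathbf A$ or rebuild it from the seeds and short messages of the current phase. In a good phase (Lemma 2), the rank of $\mathbf A-\mathbf I$ is at most that of the gradients, but in general it can be large. The dense rotations and eigendecompositions also cost more computation than HSQ. We have not optimized computation or constants.

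## 4 Convergence Analysis

All proofs are in the supplementary material. A run of $T$ iterations contains $N=nT$ reports. Summing over them, define
$$\mathbf\Sigma=\frac1N\sum\mathbb E[gg^\top],\qquad H=\frac1N\sum\mathbb E\big[\|g\|^2\mathbf 1\{\|g\|>G\}\big],\qquad V=\frac1N\sum\mathbb E\|\tilde g\|^2 .$$
The number $V$ takes the place of the bound $V_q$ of Dai et al., which is $dB$ at $O(\log d)$ bits.

### 4.1 Analysis of the Quantizer

In this subsection the gradients are arbitrary square-integrable vectors. They may depend on the entire past, provided the current rotations are independent of them. Let $\mathcal G_t$ be generated by the past, the gradients of iteration $t$, and the vectors $\mathbf U_kh$ of that iteration.

**Lemma 1** (Unbiasedness). *Given $\mathcal G_t$, the $2n$ errors $e_k=y_k-g$ of iteration $t$ are independent and have mean zero. For all $v\in\mathbb R^d$,*
$$\mathbb E[e^{\langle v,e_k\rangle}\mid\mathcal G_t]\le e^{w\,v^\top\mathbf Av/d},\qquad w\le\omega\,g^\top\mathbf A^{-1}g\le\omega\|g\|^2. \tag{2}$$
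*In particular, $\mathbb E[\|\tilde g\|^2\mid\mathcal G_t]\le\|g\|^2+5w$.*

Fix a phase and number its iterations from $1$. Let $\hat{\mathbf M}_t,W_t,\mathbf A_t$ be the values after iteration $t$, before any reset. Let $\mathbf M_t$ be the sum of $gg^\top$ over its light reports so far, and put $\mathbf D_t=\mathbf M_t+\lambda\mathbf I$. The phase is *good* if
$$-\tfrac12\mathbf D_t\preceq\hat{\mathbf M}_t-\mathbf M_t\preceq\tfrac12\mathbf D_t \tag{3}$$
after each of its iterations with $W_t\le\beta$.

**Lemma 2** (Codebook accuracy). *Given the history at its start, a phase is good with probability at least $15/16$.*

For $1\le r\le d$, define
$$\bar r=r\log(1+d/r),\qquad P_r=\omega G^2\,\bar r\,\Big(n+\omega+\frac{\omega^2\bar r}{d}\Big).$$

**Theorem 1** (Quantization variance). *A-HSQ satisfies $V\le(1+5\omega)\operatorname{tr}\mathbf\Sigma$, and also*
$$V\le\operatorname{tr}\mathbf\Sigma+C\left[\frac\omega d\big(\operatorname{tr}\mathbf\Sigma^{1/2}\big)^2+\min_{1\le r\le d}\Big(\omega\,\tau_r(\mathbf\Sigma)+\frac{P_r}N\Big)+\omega H\right]. \tag{4}$$

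The first bound shows that learning loses at most a constant factor in the worst case. With $\omega=O(d/b)$, the first two terms of (4) give the blow-up $O(1+d_{\rm eff}/b)$. The minimum is the learning cost and is at most $P_d/N$. The last term is zero when $\|g\|\le G$. With only a bounded fourth moment, taking $G\propto N^{1/4}$ makes both terms vanish as $T\to\infty$.

The matrix $\mathbf\Sigma$ belongs to the run. If $\mathbb E[g(x)g(x)^\top]\preceq\mathbf\Sigma_0$ for all $x$, then (4) holds with $\mathbf\Sigma_0$ in its place. For a linear model with a $1$-Lipschitz loss, $\mathbf\Sigma_0$ can be the second-moment matrix of the features.

### 4.2 Analysis of A-HSQ-SGD

**Assumption 1** (Smoothness). The function $f$ has a minimizer $x^\star$, and $f(x)\le f(y)+\langle\nabla f(y),x-y\rangle+\frac L2\|x-y\|^2$ for all $x,y$.

**Assumption 2** (Bounded second moment). Given the past, the $n$ gradients of iteration $t$ are independent, have mean $\nabla f(x_t)$, and satisfy $\mathbb E\|g\|^2\le B$.

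**Theorem 2** (Convex). *Let Assumptions 1 and 2 hold, with $f$ convex and $\|x_0-x^\star\|\le R$. Run (1) with $\eta_t=\sqrt2R\,(\sum_{s\le t}\|\bar g_s\|^2)^{-1/2}$, projecting onto the ball of radius $R$ around $x_0$. Then*
$$\mathbb E f\Big(\frac1T\sum_{t<T}x_t\Big)-f(x^\star)\le R\sqrt{\frac{8V}{nT}}+\frac{16LR^2}T .$$

**Theorem 3** (Non-convex). *Let Assumptions 1 and 2 hold, and let $f(x_0)-f(x^\star)\le\Delta$.*

*(a) If $\bar V$ is an a priori bound on $V$, the constant step $\eta=\min\{1/L,\sqrt{2n\Delta/(L\bar VT)}\}$ gives*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le\sqrt{\frac{8L\Delta\bar V}{nT}}+\frac{2L\Delta}T .$$

*(b) If $\|g\|\le G$ almost surely, the restart schedule of Supplement D needs no bound on $V$ and gives*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le8\sqrt{\frac{L\Delta V}{nT}}+\frac{64L\Delta+18G\sqrt{L\Delta\,d\,\omega}}T .$$

Since $V\le6\omega B$, Theorems 2 and 3(a) always recover the best known worst-case leading terms. To see the gain, take $n=1$, an orthonormal codebook, and $\|g\|\le G=O(\sqrt B)$.

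- **Low rank.** If the gradients lie in an unknown $r$-dimensional subspace, convex error $\epsilon$ is reached after
$$O\Big(\frac{rBR^2}{\epsilon^2}+\frac{d\,\bar r\sqrt BR+LR^2}{\epsilon}\Big)$$
iterations. The leading term is $dBR^2/\epsilon^2$ for HSQ and $dBR^2/(\epsilon^2\log d)$ for vqSGD.
- **Power law.** Suppose the $i$-th eigenvalue of $\mathbf\Sigma$ is at most $Bi^{-a}$ for a fixed $a>2$, and $T\ge d$. Taking $r=\min\{d,\lceil(T/d)^{1/(a+1)}\rceil\}$ gives
$$V=O\big(B+Bd\,(d/T)^{(a-1)/(a+1)}\log^2d\big).$$
Up to logarithms, the gain starts at $T\approx d$, where the HSQ bound first becomes nontrivial.

## 5 Optimality Results

A *$b$-bit protocol* receives $N$ messages of $b$ bits, each computed from one fresh stochastic gradient. Query points and encoders may depend arbitrarily on public randomness and on all earlier messages.

**Theorem 4** (Leading term). *Let $\mathbf\Sigma_0\succ0$ and*
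$$\rho^2=\frac1N\Big(\operatorname{tr}\mathbf\Sigma_0+\frac{(\operatorname{tr}\mathbf\Sigma_0^{1/2})^2}b\Big).$$
*Let $N$ be large enough that $8\rho^2\mathbf I\preceq\mathbf\Sigma_0$ and $\rho\le LR$. For every $b$-bit protocol, even one that knows $\mathbf\Sigma_0$, there is a convex $L$-smooth $f$ with $\|x_0-x^\star\|\le R$ on which the expected error is at least $R\rho/60$. The gradient noise is Gaussian, and $\mathbb E[g(x)g(x)^\top]\preceq\mathbf\Sigma_0$ for all $x$.*

These instances have bounded fourth moments. For large $T$, Theorems 1 and 2 therefore match this bound up to an absolute constant, for each $\mathbf\Sigma_0$ and without knowing it.

An *adaptive unbiased $b$-bit quantizer* encodes $g_1,g_2,\dots$ in turn, using fresh public randomness at each step. Its encoder and decoder may depend on the history $\mathcal H_{t-1}$ of earlier messages and public randomness. It must satisfy $\mathbb E[\tilde g_t\mid\mathcal H_{t-1},g_t]=g_t$ whenever $\|g_t\|\le G$.

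**Theorem 5** (Learning cost). *For every $\kappa\ge1$ there is $c>0$ with the following property. If $1\le r,b\le cd$, there is an $N$ such that every adaptive unbiased $b$-bit quantizer has*
$$V\ge\kappa\Big[\operatorname{tr}\mathbf\Sigma+\frac{(\operatorname{tr}\mathbf\Sigma^{1/2})^2}b+\frac db\tau_r(\mathbf\Sigma)\Big]+\frac{cG^2}N\Big(\frac db\Big)^2\Big(r+\frac{r^2}b\Big)$$
*on some i.i.d. sequence $g_1,\dots,g_N$ with $\|g_t\|\le G$.*

For $n=1$ and $\omega=O(d/b)$, we have $P_r=O(G^2(d/b)^2(\bar r+\bar r^2/b))$. So $P_r$ in (4) is optimal up to a factor $\log^2(1+d/r)$, however large a constant is allowed on the other terms.

The case $t=1$ of the proof also shows that a fixed unbiased quantizer has blow-up $\Omega(d/b)$ on some vector. Repeating that vector gives a rank-one sequence, so (4) requires adaptation.

## 6 Conclusions

A codebook for HSQ can be learned from its own $O(\log d)$-bit messages. Doing so replaces the model size in the convergence rates by the effective dimension of the gradients. Our lower bounds cover the leading convex rate and the learning cost of unbiased quantization. We do not claim optimality for the lower-order optimization terms, or for the non-convex rate at each spectrum. Removing the logarithm from $\bar r$ and reducing the downlink and computation remain open.

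# Supplementary Material

## A Proof of Lemma 1

Assume $h\neq0$. By the choice of $u_k$, we have $u_k\mathbf U_k^\top c_k=h+z_k$ with $z_k\perp h$ and $\|z_k\|\le|u_k|$.

Given $\mathbf U_kh$, the pair $(u_k,c_k)$ is fixed. The conditional law of $\mathbf U_k$ is invariant under right multiplication by orthogonal maps that fix $h$. Hence $z_k$ is uniform on a sphere in $h^\perp$. These vectors are conditionally independent because the rotations are independent.

A uniform unit vector $\xi$ in $d-1$ dimensions has even moments bounded by those of $\mathcal N(0,\mathbf I/(d-1))$. Therefore $\mathbb Ee^{\langle v,\xi\rangle}\le e^{\|v\|^2/(2(d-1))}\le e^{\|v\|^2/d}$. Since $e_k=\mathbf A^{1/2}z_k$, the first part of (2) follows, even with $u_k^2$ in place of $w$. The second part follows from Definition 1 and $\mathbf A\succeq\mathbf I$.

Thus $e_k$ has conditional covariance at most $2w\mathbf A/d$, and $\tilde g-g$ has conditional covariance at most $w\mathbf A/d$. Every shape in use has trace at most $5d$, which gives the last claim. ∎

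## B Proof of Lemma 2

**Consequences of (3).** We have $1/\varphi(s)=\lambda s^{-1}+\sqrt\mu\,s^{-1/2}$. Both powers reverse the order of positive definite matrices (Löwner–Heinz), so $\varphi$ preserves it. Also, $\varphi(s)/s$ is decreasing and at most $1/\lambda$.

If (3) holds at $t$, it follows that
$$\tfrac12\varphi(\mathbf D_t)\preceq\varphi(\hat{\mathbf M}_t+\lambda\mathbf I)\preceq\tfrac32\varphi(\mathbf D_t).$$
Since $\varphi\le2$ on $(0,2\lambda]$, we have $\frac13(1+\varphi)\le1+\varphi_+\le1+\varphi$. Hence
$$\tfrac16\big(\mathbf I+\varphi(\mathbf D_t)\big)\preceq\mathbf A_t\preceq\tfrac32\big(\mathbf I+\varphi(\mathbf D_t)\big)\preceq3\mathbf D_t/\lambda. \tag{5}$$
Note that (3) holds trivially at $t=0$. Finally, $\operatorname{tr}(\mathbf D_t-\mathbf D_{t-1})\le nG^2\le\lambda$, so we always have
$$\mathbf D_t\preceq2\mathbf D_{t-1},\qquad\log\det\mathbf D_t\le1+\log\det\mathbf D_{t-1}. \tag{6}$$

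**A supermartingale.** Fix $v$ and a light report of iteration $t$. Put
$$\gamma=\langle v,g\rangle,\qquad\varepsilon_k=\langle v,e_k\rangle,\qquad p=2w\,v^\top\mathbf A_{t-1}v/d .$$
The report adds $\delta=\gamma(\varepsilon_1+\varepsilon_2)+\varepsilon_1\varepsilon_2$ to $v^\top(\hat{\mathbf M}_t-\mathbf M_t)v$.

Condition on $\mathcal G_t$. By (2), $\mathbb Ee^{a\varepsilon_k}\le e^{a^2p/2}$ for all $a$. Averaging this over a Gaussian multiplier gives $\mathbb Ee^{a\varepsilon_k^2}\le(1-2ap)^{-1/2}$ for $0\le 2ap<1$. Let $|\theta|p\le1/3$. Integrating out $\varepsilon_2$ and then applying Cauchy–Schwarz,
$$\mathbb Ee^{\theta\delta}\le\mathbb Ee^{\theta\gamma\varepsilon_1+\theta^2p(\gamma^2+\varepsilon_1^2)}\le e^{2\theta^2p\gamma^2}(1-4\theta^2p^2)^{-1/4}\le e^{2\theta^2p(\gamma^2+p)} .$$

For $\theta=\pm160d/\lambda$, define
$$Z_t(v,\theta)=\exp\sum\big[\theta\delta-2\theta^2p(\gamma^2+p)\big].$$
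The sum is over the light reports of those iterations $i\le t$ for which $v^\top\mathbf A_{i-1}v\le3$. These reports have $p\le6w/d\le6\omega G^2/d$, so $|\theta|p\le960/K<1/3$. Thus $Z_t(v,\theta)$, frozen when the phase ends, is a nonnegative supermartingale starting at $1$.

The same is true of its average $Z_t$ over the two signs and over $v$ uniform in the unit ball. By Ville's maximal inequality, $\Pr(\sup_tZ_t\ge16)\le1/16$. It remains to show that $Z_t\ge16$ at the first $t$ for which $W_t\le\beta$ and (3) fails.

**A failure occupies a large volume.** Take that $t$, so that (5) holds at all earlier times. For $s\ge\lambda\ge\mu$, we have $\log(s/\lambda)\le\sqrt{s/\lambda}\le2\varphi(s)$. Since $\operatorname{tr}\mathbf A_{t-1}\le5d$, (5) and (6) give
$$\log\det(\mathbf D_t/\lambda)\le1+2\operatorname{tr}\varphi(\mathbf D_{t-1})\le1+58d\le60d .$$
Hence the ellipsoid $\mathcal E=\{v:v^\top\mathbf D_tv\le\lambda\}$, which lies in the unit ball, fills at least a fraction $e^{-30d}$ of it.

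Let $v\in\mathcal E$. By (5), no light report is omitted from the sum. So $\sum\delta=q(v)$, where $q(v)=v^\top(\hat{\mathbf M}_t-\mathbf M_t)v$. Moreover $\sum\gamma^2\le\lambda$ and $\sum p\le6\beta/d=6\omega\mu$. By the definition of $\lambda$,
$$\sum2\theta^2p(\gamma^2+p)\le12\cdot160^2\,d\,\Big(\frac{\omega G^2}\lambda+\frac{6\omega^2G^2\mu}{\lambda^2}\Big)\le12\cdot160^2\,d\,\Big(\frac1K+\frac6{K^2}\Big)\le d .$$

Let $m=\max_{\mathcal E}|q|$ be attained at $v^*$. Failure of (3) means $m>\lambda/2$. The symmetric bilinear form of $q$ is bounded by $m$ on $\mathcal E\times\mathcal E$. So on the set $\frac78v^*+\frac18\mathcal E\subseteq\mathcal E$, the form $q$ keeps one sign and satisfies
$$|q|\ge\tfrac{49-14-1}{64}\,m>\lambda/4 .$$
Keeping only this set and the matching sign of $\theta$,
$$Z_t\ge\tfrac12\,8^{-d}e^{-30d}e^{40d-d}\ge\tfrac12e^{6d}>16.\qquad∎$$

## C Proof of Theorem 1

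The first bound follows from Lemma 1. For the second, fix $r$. Let $\mathbf M$ be the sum of $gg^\top$ over all $N$ reports, and put
$$S=\operatorname{tr}\mathbf M^{1/2},\qquad\Psi=\frac\omega dS^2+\omega\tau_r(\mathbf M)+P_r .$$
We have $S^2=\inf_{\mathbf X\succ0}\operatorname{tr}\mathbf X\cdot\operatorname{tr}(\mathbf X^{-1}\mathbf M)$. Similarly, $\tau_r(\mathbf M)$ is the minimum of $\operatorname{tr}(\mathbf{PM})$ over orthogonal projections $\mathbf P$ of rank $d-r$. So both quantities are monotone and concave in $\mathbf M$.

**Lemma 3.** *For an absolute constant $C_0\ge1$, a good phase with $\beta\ge C_0\Psi$ never closes.*

*Proof.* Suppose it closes at its iteration $t$. Then (3) holds at times $0,\dots,t-1$. By (5) and (6), for $i\le t$,
$$\mathbf A_{i-1}^{-1}\preceq6\varphi(\mathbf D_{i-1})^{-1}\preceq12\varphi(\mathbf D_i)^{-1}=12\big(\lambda\mathbf D_i^{-1}+\sqrt\mu\,\mathbf D_i^{-1/2}\big).$$
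Concavity of $\log\det$ and of the trace of the square root gives
$$\operatorname{tr}\big[\mathbf D_i^{-1}(\mathbf D_i-\mathbf D_{i-1})\big]\le\log\det\mathbf D_i-\log\det\mathbf D_{i-1},$$
$$\operatorname{tr}\big[\mathbf D_i^{-1/2}(\mathbf D_i-\mathbf D_{i-1})\big]\le2\operatorname{tr}\mathbf D_i^{1/2}-2\operatorname{tr}\mathbf D_{i-1}^{1/2}.$$
Let $m_1\ge\dots\ge m_d$ be the eigenvalues of $\mathbf M_t\preceq\mathbf M$. Sum the bound on $w$ in (2), and use $\sqrt{m_j+\lambda}-\sqrt\lambda\le\sqrt{m_j}$. This yields
$$W_t\le12\omega\,(\Lambda+2\sqrt\mu\,S),\qquad\Lambda=\lambda\sum_j\log(1+m_j/\lambda).$$
Since $\beta\ge\omega S^2/d$, we also have $S\le d\sqrt\mu$.

If $\lambda\le2\mu$, then $\log(1+x)\le\sqrt x$ gives $\Lambda\le2\sqrt\mu\,S$. Otherwise $\lambda\le2\nu$. In that case the indices $j>r$ contribute at most $\tau_r(\mathbf M)$ to $\Lambda$, while Jensen's inequality gives
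$$\sum_{j\le r}\log\Big(1+\frac{m_j}\lambda\Big)\le2\sum_{j\le r}\log\Big(1+\sqrt{\frac{m_j}\mu}\Big)\le2r\log\Big(1+\frac S{r\sqrt\mu}\Big)\le2\bar r .$$
In both cases,
$$W_t\le12\omega\big(4\sqrt\mu\,S+\tau_r(\mathbf M)+4\nu\bar r\big).$$
The definitions give $\omega\sqrt\mu\,S\le\sqrt{\beta\Psi}$ and $\omega\nu\bar r\le KP_r+K\sqrt{\beta P_r}$. Hence $W_t\le C(\Psi+\sqrt{\beta\Psi})\le\beta$ when $C_0$ is large enough.

The phase is good, so (5) now holds at $t$ as well. Since $\varphi(m_j+\lambda)\le1+\sqrt{m_j/\mu}$,
$$\operatorname{tr}\mathbf A_t\le\tfrac32\big(2d+S/\sqrt\mu\big)<5d .$$
Neither closing condition holds, a contradiction. ∎

Let the run use phases $0,\dots,J$. Their budgets are $\beta_k=2^k\beta_0$, where $\beta_0=n\omega G^2\le P_r$. Put $X=\mathbb E\sum_{k\le J}\beta_k$, which is finite because $J<T$.

By Lemma 3, each phase $k<J$ either has $\beta_k<C_0\Psi$ or is not good. Budgets of the first kind sum to at most $2C_0\Psi$. The event $\{k\le J\}$ is decided before phase $k$ starts, so by Lemma 2 budgets of the second kind have expected sum at most $X/16$. Using $\sum_{k\le J}\beta_k=\beta_0+2\sum_{k<J}\beta_k$, we obtain
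$$X\le\beta_0+4C_0\,\mathbb E\Psi+X/8 .$$
Thus $X\le C\,\mathbb E\Psi$.

One iteration adds at most $n\omega G^2=\beta_0$ to $W$, so the light reports of phase $k$ have $\sum w\le2\beta_k$. The remaining reports have $\mathbb E\sum w\le\omega NH$ in total. Lemma 1 now gives
$$V\le\operatorname{tr}\mathbf\Sigma+10X/N+5\omega H .$$
Finally, $\mathbb E\mathbf M=N\mathbf\Sigma$, and concavity gives $\mathbb E\Psi\le N\frac\omega d(\operatorname{tr}\mathbf\Sigma^{1/2})^2+N\omega\tau_r(\mathbf\Sigma)+P_r$. This proves (4). ∎

## D Proofs of Theorems 2 and 3

Let $F=\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2$. Given the past, the decoded gradients of an iteration are independent with mean $\nabla f(x_t)$. Hence
$$\sum_{t<T}\mathbb E\|\bar g_t\|^2\le F+TV/n. \tag{7}$$

**Theorem 2.** No step is taken while all $\bar g_s$ are zero. The steps are nonincreasing and the ball has diameter $2R$. Expanding $\|x_{t+1}-x^\star\|^2$ and summing therefore gives
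$$\sum_t\langle\bar g_t,x_t-x^\star\rangle\le\frac{2R^2}{\eta_{T-1}}+\sum_t\frac{\eta_t}2\|\bar g_t\|^2\le R\Big(8\sum_t\|\bar g_t\|^2\Big)^{1/2}.$$
Let $Y=\sum_t\mathbb E[f(x_t)-f(x^\star)]$. Smoothness gives $F\le2LY$. Convexity, Jensen's inequality and (7) give $Y^2\le8R^2(2LY+TV/n)$. So $Y\le16LR^2+R\sqrt{8TV/n}$, and the claim follows by convexity. ∎

**Theorem 3(a).** Summing the smoothness inequality gives $\eta F\le\Delta+\frac{L\eta^2}2(F+TV/n)$. Since $L\eta\le1$, we get $F/T\le2\Delta/(\eta T)+L\eta V/n$. Substitute the value of $\eta$. ∎

**Theorem 3(b).** Here $\|\bar g_t\|^2\le E_0$ always, where $E_0=5d\omega G^2$. Put $E_k=2^kE_0$. Stage $k$ starts from $x_0$ and uses the step $\eta=\sqrt{2\Delta/(LE_k)}$. It ends once its sum of $\|\bar g_t\|^2$ exceeds $E_k$. Algorithm 2 keeps running across stages.

The sum in stage $k$ is at most $2E_k$. By smoothness, that stage satisfies $\sum\langle\nabla f(x_t),\bar g_t\rangle\le3\Delta/\eta=3\sqrt{L\Delta E_k/2}$. These bounds add up to at most $8\sqrt{L\Delta E_{\rm last}}$, and $E_{\rm last}\le E_0+\sum_t\|\bar g_t\|^2$. Taking expectations and using (7),
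$$F^2\le64L\Delta\,(E_0+F+TV/n).$$
Hence $F\le64L\Delta+8\sqrt{L\Delta E_0}+8\sqrt{L\Delta TV/n}$. ∎

## E Rounding the Pseudo-Norms

Round each $u_k$, independently and without bias, to a neighbouring signed power of two $\tilde u_k=a_ku_k$. Then $a_k\in[\frac12,2]$, and $\tilde g$ remains unbiased for $g$. Use $w=4\max_k\tilde u_k^2$, and include $a_1,a_2$ in $\mathcal G_t$.

Put $g'=\sqrt{a_1a_2}\,g$ and $e_k'=\sqrt{a_1a_2}\,e_k$. Then $y_1y_2^\top=(g'+e_1')(g'+e_2')^\top$, and (2) holds for $g',e_k'$ with $16\omega$ in place of $\omega$. Light reports have $\|g'\|\le2G$, and $\sum g'g'^\top\preceq4\mathbf M$.

Run Algorithm 2 with parameters $16\omega$ and $2G$. Sections B and C then apply to $g'$ and bound $\mathbb E\sum w$ as before. Since $\mathbb E[\|\tilde g\|^2\mid\mathcal G_t]\le4\|g\|^2+5w$, Theorem 1 holds up to a constant factor.

Only a sign and an exponent are now sent, and $\|g\|/\sqrt{5d}\le|u_k|\le\sqrt\omega\|g\|$. To obtain a fixed length, replace by zero any gradient whose norm is outside $[\sqrt B/N,N\sqrt B]$. This introduces a bias of at most $2\sqrt B/N$, which changes Theorem 2 by constant factors and an additive $O(R\sqrt B/N)$. So the comparison with Theorem 4 holds with every bit counted, provided $C\log(d\log N)\le b\le d$.

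## F Proofs of Theorems 4 and 5

We use three standard facts (Barnes et al., 2020), with the public randomness fixed.

1. If a message $Y$ is a randomized function of a sample with score $s$, then the score of $Y$ is $\mathbb E[s\mid Y]$.
2. The conditional scores of successive messages are martingale differences, so their Fisher informations add.
3. With $p_y=\Pr(Y=y)$, Jensen's inequality gives
$$\mathbb E[X\mid Y=y]\le\log\big(\mathbb Ee^X/p_y\big). \tag{8}$$

Below, the parameter only shifts the mean of a nondegenerate Gaussian. This justifies differentiation under the integral.

### F.1 Theorem 4

Take $x_0=0$ and $\mathbf\Sigma_0=\operatorname{diag}(\sigma_i)$. Put $S=\sum_i\sqrt{\sigma_i}$ and
$$a_i^2=(\sigma_i+\sqrt{\sigma_i}\,S/b)/N,$$
so that $\sum_i a_i^2=\rho^2$. Draw the coordinates $m_i$ independently with density $a_i^{-1}\cos^2(\pi m_i/2a_i)$ on $[-a_i,a_i]$. Then $\|m\|\le\rho$.

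Let $\Pi$ be the projection onto the ball of radius $R$; it is the gradient of a convex Huber function. Define $f$ by
$$\nabla f(x)=(\rho/R)\,\Pi(x)-m .$$
This $f$ is convex and $(\rho/R)$-smooth, and it is minimized at $Rm/\rho$. Let the noise be $\mathcal N(0,\mathbf\Sigma_0/2)$. Since $\|\nabla f\|\le2\rho$, we have $\mathbb E[gg^\top]\preceq\mathbf\Sigma_0$.

For the output $\hat x$, put $\hat m=(\rho/R)\Pi(\hat x)$. Smoothness gives
$$f(\hat x)-f(x^\star)\ge\frac R{2\rho}\|\hat m-m\|^2. \tag{9}$$

The score of one gradient for $m_i$ is $\sqrt{2/\sigma_i}\,z_i$, where $z$ is standard Gaussian. Applying (8) to linear functions of $z$ gives $\|\mathbb E[z\mid Y=y]\|^2\le2\log(1/p_y)$, whose mean is at most $2b\log2$. Let $J_i$ be the Fisher information of the transcript for $m_i$, averaged over the prior. Then
$$\sum_i\sigma_iJ_i\le3Nb,\qquad\sigma_iJ_i\le2N .$$
It follows that
$$\sum_ia_i^4J_i\le\frac2{N^2}\sum_i\Big(\sigma_i^2+\frac{\sigma_iS^2}{b^2}\Big)J_i\le6\rho^2 .$$

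For this prior, the van Trees inequality (Gill & Levit, 1995) states that $\mathbb E(\hat m_i-m_i)^2\ge(J_i+\pi^2/a_i^2)^{-1}$. The right side is at least $a_i^2/\pi^2-a_i^4J_i/\pi^4$. Summing over $i$,
$$\mathbb E\|\hat m-m\|^2\ge\rho^2(\pi^2-6)/\pi^4\ge\rho^2/30 .$$
By (9), some $m$ gives error at least $R\rho/60$. ∎

### F.2 Theorem 5

Scale so that $G=2$, and put $\zeta=1/(512\kappa)$. Take $c\le\zeta/2^{15}$ sufficiently small; note that $d\ge1/c$ is then large. Set
$$N=\Big\lfloor\frac{\zeta d}{64b}\Big(r+\frac{r^2}b\Big)\Big\rfloor\ge1 .$$
Let $\mathbf\Theta\in\mathbb R^{d\times r}$ and $z_t\in\mathbb R^d$ be standard Gaussian, and let $\xi_t$ be uniform on the unit sphere of $\mathbb R^r$, all independent. Define
$$X_t=(\mathbf\Theta\xi_t+\sqrt\zeta\,z_t)/\sqrt d,\qquad g_t=X_t\mathbf 1\{\|X_t\|\le2\}.$$
Given $\mathbf\Theta$, the $g_t$ are i.i.d. Unconditionally, $X_t\sim\mathcal N(0,(1+\zeta)\mathbf I/d)$, so $\mathbb E\|X_t-g_t\|^2\le1/100$ for large $d$.

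**Step 1: the history reveals little about $\mathbf\Theta$.** The score of $(\xi_t,X_t)$ is $z_t\xi_t^\top/\sqrt\zeta$. Let $\mathbf F\in\mathbb R^{d\times r}$ have unit Frobenius norm, and let $z'\in\mathbb R^r$ be standard Gaussian. Jensen's inequality over $\|z'\|^2$ gives
$$\mathbb Ee^{\sqrt r\,z_t^\top\mathbf F\xi_t/2}=\mathbb Ee^{r\|\mathbf F\xi_t\|^2/8}\le\mathbb Ee^{\|\mathbf Fz'\|^2/8}\le(3/4)^{-1/2}\le e .$$
By (8), the Fisher information of one message has trace at most
$$\frac4{\zeta r}\sum_yp_y\log^2(e/p_y)\le\frac{4(1+b\log2)^2}{\zeta r}\le\frac{16b^2}{\zeta r}.$$
Here we used the concavity of $\log^2$ on $[e,\infty)$.

The Gaussian log-Sobolev inequality (Gross, 1975) states that $\mathbb E[p\log(p/\mathbb Ep)]\le\frac12\mathbb E[\|\nabla p\|^2/p]$ for smooth positive $p$. As in Aras et al. (2019), apply it to the probability of each transcript as a function of $\mathbf\Theta$, and sum over transcripts. This gives $I(\mathbf\Theta;\mathcal H_t)\le8tb^2/(\zeta r)$. Trivially, $I(\mathbf\Theta;\mathcal H_t)\le tb$ as well. For $t\le N$, the two bounds give
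$$I(\mathbf\Theta;\mathcal H_t)\le\frac{16Nb}{\zeta(1+r/b)}\le\frac{dr}4 .$$

**Step 2: the history reveals little about the next vector.** For an orthonormal basis $v_1,\dots,v_r$, the vectors $\mathbf\Theta v_j$ are independent. Hence $\sum_jI(\mathbf\Theta v_j;\mathcal H_{t-1})\le I(\mathbf\Theta;\mathcal H_{t-1})$. Averaging over uniformly random bases,
$$I(X_t;\mathcal H_{t-1})\le I(\mathbf\Theta\xi_t;\mathcal H_{t-1}\mid\xi_t)\le d/4 .$$

**Step 3: unbiasedness forces large variance.** Repeat step $t$ of the quantizer $\ell=\lfloor d/(4b)\rfloor$ times, with the same history and input but independent randomness. The average $\hat g$ of the outputs satisfies $\mathbb E\|\hat g-g_t\|^2\le\mathbb E\|\tilde g_t\|^2/\ell$. It also satisfies $I(X_t;\hat g)\le d/4+\ell b\le d/2$.

The Gaussian distortion–rate bound states that $\mathbb E\|\hat g-X_t\|^2\ge(1+\zeta)e^{-2I(X_t;\hat g)/d}$, which is at least $1/e$. By the triangle inequality, $\mathbb E\|\hat g-g_t\|^2\ge(e^{-1/2}-0.1)^2\ge1/4$. Therefore
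$$\mathbb E\|\tilde g_t\|^2\ge\frac\ell4\ge\frac d{32b}\qquad\text{for all }t\le N .$$

**Step 4: the spectral terms are small.** Given $\mathbf\Theta$, we have $\mathbf\Sigma\preceq\mathbf\Theta\mathbf\Theta^\top/(rd)+\zeta\mathbf I/d$. So $\tau_r(\mathbf\Sigma)\le\zeta$ and $\operatorname{tr}\mathbf\Sigma^{1/2}\le\|\mathbf\Theta\|_F/\sqrt d+\sqrt{\zeta d}$. Averaged over $\mathbf\Theta$, the bracket in Theorem 5 is at most
$$2+\frac{2r+2\zeta d}b+\frac{\zeta d}b\le\frac{7\zeta d}b\le\frac d{64\kappa b}.$$

Hence for some $\mathbf\Theta$, $V$ exceeds $\kappa$ times the bracket by at least $d/(64b)$. Since $N\ge\zeta d(r+r^2/b)/(128b)$, this excess is at least $\frac{cG^2}N(d/b)^2(r+r^2/b)$. ∎
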